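\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Over}{\operatorname{Over}}
\def\Sell{\texttt{Sell}}
\def\GSR{\texttt{GSR}}
\def\BSR{\texttt{BSR}}

\title{Tight MEV Bounds for Sequencing Rules in Two-Token Pools\\ against Query-Bounded Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequencing rule fixes the order in which the swaps of a block are executed, but the miner can still insert and censor swaps. Under the greedy sequencing rule of Ferreira and Parkes, the resulting Maximal Extractable Value (MEV) can grow linearly with the number $n$ of users' swaps. Li \textit{et al.} asked whether a better rule makes it small when these swaps are random.

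We determine the smallest achievable MEV up to constant factors. We consider one block of market orders in a smooth two-token pool that starts at the market price. Users' swaps are signed and lie below a known size cap, which is small relative to the reserves. We give a deterministic, efficiently verifiable rule that uses one hash of the block and no randomness beacon. In the random oracle model, it holds a miner with $T$ hash queries to a profit of
\[
O\big(\min\{\,n,\ \sqrt{n\log T},\ (\log T)/\varphi\,\}\big)
\]
with any fixed confidence. Here the unit is the price-impact cost of one swap at the cap, and $\varphi\le1$ is the trading fee of that swap in this unit. Against a polynomial-time miner, MEV thus falls from linear to $O(\sqrt{n\log n})$ without fees, and to $O(\log n)$ with any fixed positive fee.

No rule does better. If users' swaps are drawn independently from any generic two-sided distribution and $\varphi$ is below a constant, then under every sequencing rule a miner earns this much with $T$ evaluations of the rule. In the same setting, MEV remains linear if the miner has exponential time or if the rule ignores signatures.
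\end{abstract}

\section{Introduction}
A decentralized exchange executes swaps one at a time against a liquidity pool, and every swap moves the price for the next. The miner who assembles a block can profit from this by inserting, censoring and reordering transactions. This profit is called \emph{Maximal Extractable Value} (MEV)~\cite{daian}, and the sandwich attack~\cite{zhou} is its best-known source.

Ferreira and Parkes~\cite{fp} proposed to constrain the order by a publicly verifiable \emph{sequencing rule}. Their greedy sequencing rule ($\GSR$) always pushes the price back towards its initial value, which rules out sandwiches. They also showed that under every deterministic rule some instance gives the miner a positive profit. Li, Zhang, Li, Chen, Chen and Deng~\cite{li} then computed the profit under $\GSR$. Without fees, the miner reverses each user's swap right after it and collects its entire price impact. The profit is therefore linear in the number of users. With fees, they showed that an exactly optimal strategy is NP-hard to find.

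These results leave a gap between ``positive'' and ``linear''. The first open problem of~\cite{li} asks whether an efficient and verifiable rule can reduce the miner's incentive further. In particular, it asks whether a refinement of $\GSR$ keeps the profit small with high probability when users' transactions are drawn from a distribution.

\subsection{Our Contributions}
We answer this question with matching bounds. As in~\cite{li}, we study market orders in a single block of a two-token pool that starts at the market price, and we value the miner's tokens at that price. We assume that users' trades have size at most a known $\Lambda$, and that the pool has curvature about $\kappa$ near its initial state, with $\kappa\Lambda\le 1/10$ (Definition~\ref{def:regular}). The price impact of a trade of size $\Lambda$ then costs about $a=\kappa\Lambda^2$. We write $\varphi a$ for the fee on that trade, with $\varphi$ capped at $1$.

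Our first result is the \emph{balanced sequencing rule} ($\BSR$). It follows $\GSR$ when the price is outside a narrow band. Inside the band, it serves the side of the market that has fared better so far. Trades of similar size are shuffled by a hash of the block. The miner may try $T$ different blocks and publish the best one. Even so, in the random oracle model its profit is
\begin{equation}\label{eq:main}
O\Big(a\cdot\min\Big\{n,\ \sqrt{n\log T},\ \frac{\log T}{\varphi}\Big\}\Big)
\end{equation}
with any fixed confidence (Theorem~\ref{thm:upper}). This holds for every set of $n$ users' trades chosen independently of the hash function, whatever the number and the sizes of the miner's own trades. The rule does not need to know $n$ or $T$. A user's trade above the cap only adds a term of its own to the bound.

Our second result is that \eqref{eq:main} is optimal among \emph{all} sequencing rules (Theorem~\ref{thm:lower}). The lower bound holds when users' trades are independent samples from any generic two-sided distribution (Definition~\ref{def:generic}), $\varphi$ is below a constant, and $n$ and $T$ are above a constant. It holds even for a rule designed for that distribution.

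Each way in which our positive result departs from the setting of~\cite{li} is necessary. Under the assumptions of the lower bound, the profit is $\Omega(an)$ if the miner has exponential time (Theorem~\ref{thm:lower}), or if the rule looks only at directions and sizes (Theorem~\ref{thm:oblivious}). Without fees, every refinement of $\GSR$ concedes half of the profit that $\GSR$ concedes, up to an arbitrarily small error (Theorem~\ref{thm:refine}). So the question of~\cite{li} has a negative answer for refinements of $\GSR$, and a positive answer once the greedy condition is relaxed by the size of one trade.

The bounds are asymptotic, and we have not optimized the constants. They concern the miner of the current block. An imbalance left in the pool at the end of the block can still be arbitraged later (Section~\ref{sec:discussion}).

\subsection{Related Work}
\subsubsection{Sequencing Rules}
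The closest works are~\cite{fp} and~\cite{li}. Our potential function is the fee-free version of the one in~\cite{li}. Our lower bounds build on the observation of~\cite{fp} that a rule cannot tell which transactions belong to the miner. The CLVR rule~\cite{clvr} orders trades to reduce price volatility and prevents three-transaction sandwiches. Angeris \textit{et al.}~\cite{angeris} compare the best order of a fixed set of transactions with a random one. Order-fair consensus~\cite{kelkar} relies on the arrival times seen by a committee. We know of no earlier deterministic sequencing rule with a sublinear bound on the profit of a miner who inserts and censors.

\subsubsection{MEV Mitigation}
Random ordering is a familiar proposal. Existing designs try to keep the order unknown until the block is fixed, using slow functions~\cite{piet,wang} or changes to the consensus protocol~\cite{alpos}. Verifiable delays have also been used to stop the miner from reacting to users~\cite{avarikioti}. In our model, the miner sees the order of each candidate block before committing to it. Another line of work replaces sequential execution by a batch mechanism~\cite{chan,trilemma,otter}, whereas we leave the pool unchanged.

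Deriving randomness from a hash of the input is the idea of Fiat and Shamir~\cite{fs}, analyzed in the random oracle model~\cite{br}. Keeping cumulative payoffs bounded by feedback is in the spirit of Blackwell's approachability~\cite{blackwell}. The probabilistic inequalities behind our lower bound are classical~\cite{lt,talagrand,lo}.

\section{Preliminaries}
\subsection{Constant Function Market Makers}
A pool holds reserves $s=(x,y)$ of tokens $\calX$ and $\calY$ on a curve $y=F(x)$. Here $F$ is a differentiable, convex, decreasing bijection of $(0,\infty)$. The marginal exchange rates are $r_\calX(x)=-F'(x)$ and $r_\calY(y)=-(F^{-1})'(y)$.

We choose the units of the tokens so that both rates equal $1$ at the initial state $s_0=(x_0,y_0)$. Except in Corollary~\ref{cor:stale}, the pool starts at the market price, so the exogenous prices of the tokens are $p_x=p_y=1$.

\begin{definition}[Regular pool]\label{def:regular}
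The pool is $(\kappa,\Lambda)$-\emph{regular} if $\kappa\Lambda\le1/10$, both initial reserves exceed $3\Lambda$, and
\[
\tfrac{\kappa}{2}(t'-t)\le r_\calX(t)-r_\calX(t')\le\kappa(t'-t)
\]
for all $t<t'$ within distance $3\Lambda$ of $x_0$. The same must hold for $r_\calY$ around $y_0$.
\end{definition}

For example, a constant product pool with $x_0=y_0=N\ge30\Lambda$ is $(3/N,\Lambda)$-regular. Indeed, $|r'(t)|=2N^2/t^3$ lies in $[1.5/N,3/N]$ when $|t-N|\le N/10$.

\subsection{Execution of Transactions}
Let $f\in[0,1)$ be the fraction charged as a fee. The transaction $\Sell(\calX,q)$ has \emph{side} $\calX$ and \emph{size} $v=(1-f)q$. It pays $q$ units of $\calX$, moves the reserve $x$ to $x+v$, and receives $F(x)-F(x+v)$ units of $\calY$. The transaction $\Sell(\calY,q)$ is symmetric. We write $\vol(S)$ for the total size of a set $S$ of transactions.

The \emph{gain} $g$ of an executed transaction is the amount it receives minus its size. Its owner's profit is $g-\gamma v$, where $\gamma=f/(1-f)$. We put
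\[
a=\kappa\Lambda^2,\qquad \varphi=\min\{1,\gamma/(\kappa\Lambda)\},
\]
and read $1/\varphi$ as $\infty$ when $f=0$. As in~\cite{li}, arithmetic on real numbers is exact.

\subsection{Sequencing Rules}
Each transaction carries a distinct \emph{tag}, which models its signature. A \emph{block} is a finite set of tagged transactions.

\begin{definition}[Sequencing rule, after \cite{fp}]
A sequencing rule maps $s_0$ and a block to a nonempty set of valid orders of the block. An \emph{evaluation} of the rule returns one valid order, as a fixed function of the input. The rule is \emph{tag-oblivious} if the validity of an order depends only on $s_0$ and its sequence of sides and sizes.
\end{definition}

\begin{definition}[Greedy sequencing rule \cite{fp}]
An order is valid for $\GSR$ if, as long as both sides have unexecuted transactions, side $\calX$ is executed only when $x\le x_0$ and side $\calY$ only when $y\le y_0$.
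\end{definition}

A rule may call a public hash function $H$, modeled as a random oracle. For each block $B$, the value $H(B)$ is an independent, uniformly random order of $B$. Once $H$ is fixed, the rule is deterministic.

\section{Miner's Strategy Space}
\begin{definition}[Query-bounded miner]
The miner sees a set $\calU$ of $n$ users' transactions, chosen independently of $H$. It may create any number of transactions, with any sides, any sizes, and any tags not used in $\calU$. It publishes a block $B$, made of its own transactions and a subset of $\calU$, in a valid order. Its profit is
\[
U=\sum_{i\in B\setminus\calU}(g_i-\gamma v_i).
\]
A $T$-\emph{query miner} queries $H$ at most $T$ times and is otherwise unrestricted.
\end{definition}

This is the strategy space and the utility of~\cite{li}, with tags and a query budget added.

\subsection{The Potential of the Pool}
In all lemmas and proofs the pool is regular, and we rescale both tokens so that $\Lambda=1$. Then $a=\kappa\le1/10$. Define
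\[
\Phi(s)=(x+y)-(x_0+y_0).
\]
We also write $\Phi(x)=\int_{x_0}^x(1-r_\calX)$ for the same quantity as a function of $x$. It is convex and nonnegative, and it vanishes at $x_0$. The \emph{band} is the set of states with $x>x_0-1$ and $y>y_0-1$.

\begin{lemma}\label{lem:basic}
The following statements hold, as do their mirror images with $\calX$ and $\calY$ exchanged.
\begin{enumerate}
\item[(a)] A transaction that moves the state from $s$ to $s'$ has gain $\Phi(s)-\Phi(s')$.
\item[(b)] If $|x-x_0|\le3$, then $\kappa(x-x_0)^2/4\le\Phi(x)\le\kappa(x-x_0)^2/2$.
\item[(c)] If $y>y_0-1$, then $x<x_0+3/2$. In the band, $\Phi\le4\kappa$.
\item[(d)] The gain of a transaction of side $\calX$ and size $v$ is nonincreasing in the starting reserve $x$. It is nonnegative if $x+v\le x_0$.
\item[(e)] In a sequence of transactions of one side that starts at $s$, the positive gains sum to at most $\Phi(s)$.
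\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the definition of gain, and (b) follows by integrating Definition~\ref{def:regular}. For (c), we have $r_\calX\ge0.7$ on $[x_0,x_0+3]$, so $F(x_0+3/2)<y_0-1$. The bound on $\Phi$ then follows from (b). Part (d) follows from (a) and convexity. For (e), the reserve $x$ moves monotonically, so the total decrease of $\Phi$ along the way is at most $\Phi(s)$.
\end{proof}

\section{Strategies under Balanced Sequencing Rule}
Under $\GSR$, the miner can arrange for its own side to gain at every step. Algorithm~\ref{alg} keeps the cumulative gain of each side bounded, so neither side is worth owning. Sorting by size extends this to every group of trades of similar size, and the hash decides who gains within a group.

Call a transaction \emph{oversized} if its size exceeds $\Lambda$, and \emph{regular} otherwise. The \emph{width} of a set of transactions is the difference between its largest and smallest sizes.

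\begin{algorithm}[t]
\caption{The balanced sequencing rule $\BSR$}\label{alg}
\KwIn{An initial state $s_0$, a block $B$, and the cap $\Lambda$.}
\KwOut{The unique valid order of $B$.}
On each side, sort the regular transactions by increasing size, breaking ties by tag. Cut the list into \emph{buckets} by repeatedly removing the longest prefix whose width times volume is at most $\Lambda^2$.\\
Form one queue per side: first its oversized transactions in order of tag, then its buckets in turn, each in the order induced by $H(B)$.\\
Set $W_\calX=W_\calY=0$.\\
\While{both queues are nonempty}{
\lIf{$x\le x_0-\Lambda$}{select side $\calX$}
\lElseIf{$y\le y_0-\Lambda$}{select side $\calY$}
\lElseIf{an oversized transaction remains}{select a side that has one}
\lElse{start the \emph{main phase} if it has not started, and select the side with larger $W$}
Execute the head of the selected queue (ties above are broken in favor of $\calX$).\\
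\lIf{the main phase has started}{add its gain to $W$ of its side}
}
Execute the remaining queue.
\end{algorithm}

The steps of the loop before the main phase form the \emph{opening}. The steps after the loop form the \emph{tail}. Any of the three phases may be empty. The order is computed, and hence verified, with one query to $H$, $O(|B|\log|B|)$ comparisons and arithmetic operations, and $|B|$ evaluations of the curve.

Let $\Over(\calU)$ be the following sum over the oversized transactions of $\calU$. One of side $\calX$ and size $v$ contributes $\Phi(x_0+v+2\Lambda)$, and side $\calY$ is symmetric. In the terms of~\cite{li}, this is the fee-free arbitragable profit of a trade of size $v+2\Lambda$. If all users respect the cap, then $\Over(\calU)=0$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Consider a $(\kappa,\Lambda)$-regular pool that starts at the market price, any fee $f\in[0,1)$, and any set $\calU$ of $n$ users' transactions chosen independently of $H$. Let $T\ge1$, $\delta\in(0,1)$ and $\ell=\ln(2(T+1)/\delta)$. Under $\BSR$, with probability at least $1-\delta$, the profit of a $T$-query miner satisfies
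\[
U\le\Over(\calU)+Ca\cdot\min\{n,\ \sqrt{n\ell},\ \ell/\varphi\}.
\]
\end{theorem}

\subsection{Neither Side Gains}
We start with facts that hold for every value of $H(B)$. In the loop, side $\calX$ is selected only when $y>y_0-1$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:start}
\text{before the tail, every transaction of side $\calX$ starts at }x<x_0+3/2,
\end{equation}
and symmetrically for $\calY$.

\begin{lemma}\label{lem:ledger}
The following hold throughout the main phase, including at its end.
\begin{enumerate}
\item[(a)] $|x-x_0|\le5/2$, $|y-y_0|\le5/2$ and $\Phi\le4\kappa$.
\item[(b)] At any step, let $\kappa v\,e(v)$ be the gain that a transaction of size $v\in(0,1]$ on the selected side would have. Then $|e(v)|\le3$ and $|e(v)-e(v')|\le|v-v'|/2$.
\item[(c)] Each of $W_\calX$ and $W_\calY$ stays in an interval of length $8\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
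The main phase starts in the band and contains only regular transactions. The reserve $x$ increases only on side $\calX$, so \eqref{eq:start} gives $x\le x_0+5/2$. Likewise $y\le y_0+5/2$. Since $\Phi\ge0$, these two bounds give $x\ge x_0-5/2$ and $y\ge y_0-5/2$. Lemma~\ref{lem:basic}(b) completes (a).

On side $\calX$ we have $\kappa e(v)=\int_0^1(r_\calX(x+tv)-1)\,dt$, where all arguments are within $5/2$ of $x_0$. This gives (b), and side $\calY$ is symmetric.

For (c), let $\Phi_1$ be the potential at the start of the main phase, so that $W_\calX+W_\calY=\Phi_1-\Phi$. We claim that $W_\calX\ge\Phi_1/2-4\kappa$ at all times. This is true initially. Consider a step of side $\calX$ with negative gain, which changes the potential from $\Phi$ to $\Phi'$. By Lemma~\ref{lem:basic}(d), it does not start at $x\le x_0-1$. Hence it was selected because $W_\calX\ge W_\calY$, that is, $W_\calX\ge(\Phi_1-\Phi)/2$. After the step,
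\[
W_\calX\ge(\Phi_1-\Phi)/2+\Phi-\Phi'\ge\Phi_1/2-4\kappa.
\]
This proves the claim. The same bound holds for $W_\calY$, and therefore $W_\calX=\Phi_1-\Phi-W_\calY\le\Phi_1/2+4\kappa$. The upper bound for $W_\calY$ is symmetric.
\end{proof}

\subsection{No Fixed Set Gains}
For a set $S$ of regular transactions, let $G(S)$ be the total gain of the members of $S$ executed in the main phase. The next lemma is the heart of the proof. Its bound does not depend on the size of the block, which the miner controls.

\begin{lemma}\label{lem:conc}
Fix a block $B$, a set $S$ of regular transactions of $B$, and $\ell\ge1$. Over the choice of $H(B)$,
\[
\Pr\Big[G(S)>700\kappa\big(\ell+\sqrt{\ell\vol(S)}\big)\Big]\le e^{-\ell}.
\]
The same bound holds for $-G(S)$.
\end{lemma}
\begin{proof}
We measure gains in units of $\kappa$ and assume that $S$ is nonempty.

\textbf{Step 1: the buckets.} Let bucket $K$ have width $d_K$ and volume $V_K$. Since $d_K\le1$ and $d_KV_K\le1$, we have $d_K\le2/(V_K+1)$. Suppose $K$ is not the last bucket of its side. Let $u$ be its smallest size, and $u'$ the smallest size of the next bucket. By maximality, $(u'-u)(V_K+1)>1$. The differences $u'-u$ sum to at most $1$ on each side. Counting also the two last buckets, $\sum_K1/(V_K+1)\le4$. By Cauchy--Schwarz and $\vol(S\cap K)\le V_K$,
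\begin{equation}\label{eq:Q}
Q:=\sum_K\frac{\vol(S\cap K)}{V_K+1}\le\Big(4\sum_K\frac{\vol(S\cap K)^2}{V_K+1}\Big)^{1/2}\le2\sqrt{\vol(S)}.
\end{equation}

\textbf{Step 2: an account for each bucket.} Fix a bucket $K$ and a time in the main phase. Let $R$ be the set of unexecuted members of $K$, let $V=\vol(R)$, and let $\rho=\vol(S\cap R)/V$. Let $w$ and $G_K$ be the gains made so far in the main phase by $K$ and by $S\cap K$, respectively. A bucket is contiguous in its queue, so $|w|\le8$ by Lemma~\ref{lem:ledger}(c). Define
\[
Z_K=G_K+\rho\,(14-w).
\]
Call a main-phase step that executes a member of $K$ \emph{early} if $V\ge2$ before the step. Suppose the executed transaction has size $v$, and let $\chi\in\{0,1\}$ indicate whether it belongs to $S$. The step adds $\chi ve(v)$ to $G_K$, adds $ve(v)$ to $w$, and subtracts $(\chi-\rho)v/(V-v)$ from $\rho$. Hence an early step changes $Z_K$ by
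\begin{equation}\label{eq:xi}
\xi=(\chi-\rho)\,v\,h(v),\qquad\text{where}\quad h(v)=\frac{Ve(v)+w-14}{V-v}.
\end{equation}

After the last early step of $K$, either the main phase executes no more of $K$, or $V<2$. In both cases the further main-phase gain of $S\cap K$ is at most $6\rho\le\rho(14-w)$. So if $K$ has an early step, then $G(S\cap K)$ is at most the initial value of $Z_K$ plus the sum of its increments $\xi$.

For a bucket that the opening did not touch and that has $V_K\ge2$, the initial value is $14\vol(S\cap K)/V_K\le21\vol(S\cap K)/(V_K+1)$. For a bucket with $V_K<2$, we have directly $G(S\cap K)\le3\vol(S\cap K)\le9\vol(S\cap K)/(V_K+1)$. At most two buckets are partly executed in the opening. Each of them has initial value at most $14$, or has no early step and gains at most $6$. Therefore
\begin{equation}\label{eq:decomp}
G(S)\le28+21Q+\sum_{\text{early steps}}\xi.
\end{equation}

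\textbf{Step 3: one early step.} Condition on the sequence executed so far. It determines the selected side, the bucket $K$, the set $R$, and the function $h$. The next transaction is uniform in $R$. Let $\mu$ be the conditional expectation of $\chi v$. By the definition of $\rho$, we also have $\E[\rho v]=\mu$. Thus
\[
\E[(\chi-\rho)v]=0,\qquad \E[|\chi-\rho|v]\le2\mu.
\]
Since $V\ge2$ and $v\le1$, we have $V/(V-v)\le2$ and $1/(V-v)\le1$. Lemma~\ref{lem:ledger}(b) gives $|h|\le6+22=28$, and
\[
|h(v)-h(v')|=\frac{|V(e(v)-e(v'))+h(v')(v-v')|}{V-v}\le30|v-v'|.
\]
So on the sizes in $K$, the function $h$ is within $15d_K$ of its value at their midpoint. By \eqref{eq:xi},
\[
|\xi|\le28,\qquad\E[\xi]\le30d_K\mu,\qquad\E[\xi^2]\le1568\mu.
\]

\textbf{Step 4: a supermartingale.} Fix $0<\lambda\le1/400$, and let $\theta_K=60\lambda d_K+6400\lambda^2$, which is at most $1/4$. At an early step put $Y=\lambda\xi-\theta_K\chi v$, and at all other steps put $Y=0$. Then $|Y|\le1$, so $e^Y\le1+Y+Y^2$. Conditionally on the past, an early step satisfies
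\[
\E[Y+Y^2]\le\big(30\lambda d_K-\theta_K+3136\lambda^2+2\theta_K^2\big)\mu\le\big(30\lambda d_K+3136\lambda^2-\theta_K/2\big)\mu\le0.
\]
Hence $\E\exp(\sum Y)\le1$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
\[
\sum\xi\le\frac\ell\lambda+\frac1\lambda\sum_K\theta_K\vol(S\cap K)\le\frac\ell\lambda+120Q+6400\lambda\vol(S).
\]
Take $\lambda=\frac1{400}\min\{1,\sqrt{\ell/\vol(S)}\}$. Together with \eqref{eq:Q} and \eqref{eq:decomp}, this gives
\[
G(S)\le28+282\sqrt{\vol(S)}+400\ell+416\sqrt{\ell\vol(S)}\le700\big(\ell+\sqrt{\ell\vol(S)}\big).
\]
The only facts used about gains are the bound $|w|\le8$ and Lemma~\ref{lem:ledger}(b). Both are invariant under negating all gains, so the same proof applies to $-G(S)$.
\end{proof}

\subsection{Upper Bound on the Miner's Profit}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a block $B$, let $S_u$ and $S_m$ be the regular transactions in $B$ of the users and of the miner. Let $\Gamma$ be the total gain of all the miner's transactions, so that $U\le\Gamma-\varphi\kappa\vol(S_m)$. We first bound $\Gamma$ in two ways, for every value of $H(B)$.

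In the opening, a regular transaction of side $\calX$ is executed only when $x\le x_0-1$, so its gain is nonnegative. An oversized one of size $v$ loses at most $\Phi(x_0+v+2)$, by \eqref{eq:start} and Lemma~\ref{lem:basic}(d). Side $\calY$ is symmetric. Hence the users lose at most $\Over(\calU)$ in the opening.

Let $s_1$ be the state at the end of the opening, and $s_2$ the state at the start of the tail. All gains before the tail sum to $-\Phi(s_2)$. In the tail, the miner gains at most $\Phi(s_2)$ by Lemma~\ref{lem:basic}(e). So $\Gamma$ is at most the users' total loss before the tail:
\begin{equation}\label{eq:A}
\Gamma\le\Over(\calU)-G(S_u).
\end{equation}
Alternatively, the miner gains at most $\Over(\calU)-\Phi(s_1)$ in the opening. Either $s_2=s_1$, or $\Phi(s_2)\le4\kappa$ by Lemma~\ref{lem:ledger}(a). Thus
\begin{equation}\label{eq:B}
\Gamma\le\Over(\calU)+G(S_m)+4\kappa.
\end{equation}

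We may assume that the miner never repeats a query and that it queries the block it publishes, at the cost of one more query. When a block $B$ is queried, the sets $S_u$ and $S_m$ are already determined, and $H(B)$ is uniform given everything seen so far. Apply Lemma~\ref{lem:conc} to $-G(S_u)$ and to $G(S_m)$. With probability at least $1-2(T+1)e^{-\ell}=1-\delta$, both bounds hold for all queried blocks, including the published one.

On this event we use \eqref{eq:A}, together with $\vol(S_u)\le n$ and the trivial bound $|G(S_u)|\le3\kappa n$. This gives
\[
U-\Over(\calU)\le\kappa\min\{3n,\ 700(\ell+\sqrt{n\ell})\}\le1400\kappa\min\{n,\sqrt{n\ell}\}.
\]
If $\varphi>0$, we also use \eqref{eq:B}. With $V=\vol(S_m)$,
\[
U-\Over(\calU)\le\kappa\big(4+700\ell+700\sqrt{\ell V}-\varphi V\big)\le\kappa\big(704\ell+350^2\ell/\varphi\big).
\]
Since $\varphi\le1$, the theorem follows.
\end{proof}

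The same argument protects the users. Like the price guarantee of $\GSR$, the protection does not cover the one-sided tail.

\begin{corollary}\label{cor:users}
In the setting of Theorem~\ref{thm:upper}, the following hold.
\begin{enumerate}
\item[(a)] Against any miner, a transaction executed before the tail receives at least what it would receive if it were preceded only by one trade of its own side and of size $3\Lambda/2$.
\item[(b)] Fix any $m$ regular users' transactions, independently of $H$. Against a $T$-query miner, with probability at least $1-\delta$, those executed before the tail have total gain at least $-Ca\sqrt{m\ell}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is \eqref{eq:start} with Lemma~\ref{lem:basic}(d). For (b), regular transactions do not lose in the opening. For the main phase, repeat the bound on $-G(S_u)$ with the given transactions in place of all users.
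\end{proof}

Thus, apart from fees, a large group of users executed before the tail pays almost no price impact on average. Next, we allow the pool to start anywhere in the arbitrage-free interval of~\cite{li}.

\begin{corollary}\label{cor:stale}
Keep the normalization $r_\calX(x_0)=1$, and suppose the miner values the tokens at prices $p_x\ge p_y\ge(1-f)p_x$. Then the bound of Theorem~\ref{thm:upper} holds for its profit divided by $p_x$, with $\gamma$ replaced by $\gamma'=p_y/((1-f)p_x)-1$ in the definition of $\varphi$. The case $p_y\ge p_x$ is symmetric.
\end{corollary}
\begin{proof}
Let $(\Delta x,\Delta y)$ be the change in the miner's holdings before fees, and let $V_\calX,V_\calY$ be its volumes on the two sides. Then $\Delta x+\Delta y=\Gamma$ and $-\Delta y\le V_\calY$. Since $0\le\gamma'\le\gamma$, its profit is
\[
p_x\Gamma-(p_x-p_y)\Delta y-\gamma(p_xV_\calX+p_yV_\calY)\le p_x\big(\Gamma-\gamma'(V_\calX+V_\calY)\big).
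\]
The proof of Theorem~\ref{thm:upper} used only an inequality of this form.
\end{proof}

\section{Strategies under Arbitrary Sequencing Rules}
We now show that no rule improves on $\BSR$ by more than a constant factor. In Sections~\ref{sec:unfair} and~\ref{sec:grind}, users are random. Each user independently draws a side and a relative size $v/\Lambda\in(0,1]$ from a distribution $\calD$, and a uniformly random tag from $[0,1]$. The miner can draw fresh tags in the same way, which models signing from new accounts.

\begin{definition}[Generic distribution]\label{def:generic}
A distribution $\calD$ is \emph{generic} if its support contains points $(\calX,u)$ and $(\calY,w)$ with $u,w>0$ such that neither $u/w$ nor $w/u$ is an integer.
\end{definition}

For example, $\calD$ is generic if both sides have positive probability and the sizes on one side have a density. Some condition is needed. If all users sell $\calX$, a rule that executes side $\calY$ first leaves the miner nothing, because the users then lose at most the final value of $\Phi$.

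\begin{theorem}\label{thm:lower}
For every generic $\calD$ and every $\delta\in(0,1)$, there is $c>0$ with the following property. Consider a $(\kappa,\Lambda)$-regular pool that starts at the market price, with $\varphi\le c$, and let $n,T\ge1/c$. Under every sequencing rule, a miner that evaluates the rule at most $T$ times can obtain, with probability at least $1-\delta$,
\[
U\ge ca\cdot\min\{n,\ \sqrt{n\ln T},\ (\ln T)/\varphi\}.
\]
In particular, $2^n$ evaluations give a profit of $\Omega(an)$.
\end{theorem}

\begin{remark}
The rule may depend on $\calD$, $n$, $T$ and $f$. It may also use a hash function, since the proof works for each fixed $H$. An evaluation of $\BSR$ costs one query, so Theorems~\ref{thm:upper} and~\ref{thm:lower} match. The condition $\varphi\le c$ excludes little. If $f\ge\kappa\Lambda$, no trade of size at most $\Lambda$ takes the pool from $s_0$ out of the arbitrage-free interval, and $\GSR$ already has no MEV by \cite[Lemma 2]{li}.
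\end{remark}

\subsection{Every Order Has Winners and Losers}\label{sec:unfair}
Fix $u$ and $w$ as in Definition~\ref{def:generic}, and let
\[
\eta=\min_{j\in\mathbb Z_{\ge0}}\min\{|u-jw|,|w-ju|\},\qquad b=\eta^2/100.
\]
Then $0<\eta\le\min\{u,w\}$. \emph{Class $\calX$} consists of the regular transactions of side $\calX$ with size in $[(1-\eta/100)u,(1+\eta/100)u]$. \emph{Class $\calY$} is defined in the same way from $w$. Let $p>0$ be the smaller of their probabilities under $\calD$.

Every size in a class is at least $0.99\eta$, and two sizes in one class differ by at most $0.02\eta$. Moreover, a size in class $\calX$ differs by at least $0.96\eta$ from every sum of $j\ge0$ sizes in class $\calY$. If $jw\le3$, this is because the perturbations total at most $0.04\eta$. If $jw>3$, it is because the sum exceeds $2$. The same holds with the classes exchanged.

For an integer $k\ge10/\eta$, a \emph{$k$-block} is a block made of these two classes in which each side has at most $k$ transactions and has volume in $[\eta k/2,\eta k/2+1)$. Any list of $k$ members of a class has a prefix with such a volume.

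\begin{lemma}\label{lem:unfair}
In every order of a $k$-block, the following hold.
\begin{enumerate}
\item[(a)] On each side, at least $\eta k/5$ transactions have $|g|\ge b\kappa$.
\item[(b)] Some side has total gain at least $-4\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), consider two transactions of side $\calX$ with no other transaction of that side between them. Let them start at $(x,y)$ and $(x',y')$, with sizes $v,v'$ and gains $g,g'$. Suppose for contradiction that $|g|,|g'|<b\kappa$.

If $x\ge x_0$, then $-g\ge\Phi(x_0+v)$. If $x+v\le x_0$, then $g\ge\Phi(x_0-v)$. Both quantities are at least $\kappa v^2/4>b\kappa$. Hence $x\in(x_0-1,x_0)$, and likewise $x'\in(x_0-1,x_0)$.

The difference $y'-y$ is a sum of sizes in class $\calY$, minus $v+g$. So $|y'-y|\ge0.96\eta-b\kappa\ge0.95\eta$. Since $r_\calX\le1.1$ between $x$ and $x'$, we get $|x'-x|\ge0.86\eta$. Thus, for all $t\in[0,1]$, the difference $(x'+tv')-(x+tv)$ has the same sign and has absolute value at least $0.8\eta$. By regularity,
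\[
\Big|\frac gv-\frac{g'}{v'}\Big|=\Big|\int_0^1\big(r_\calX(x+tv)-r_\calX(x'+tv')\big)\,dt\Big|\ge0.4\kappa\eta.
\]
But the left side is at most $2b\kappa/(0.99\eta)<0.03\kappa\eta$, a contradiction. Side $\calY$ is symmetric. Each side has at least $\eta k/2$ transactions. Splitting them into consecutive pairs gives at least $\eta k/4-1/2\ge\eta k/5$ transactions with $|g|\ge b\kappa$.

For (b), let $V_\calX,V_\calY$ be the volumes of the sides and $G_\calX,G_\calY$ their total gains. Suppose both gains are negative, since otherwise we are done. The final state satisfies $x-x_0=V_\calX-V_\calY-G_\calY>-1$, and likewise $y-y_0>-1$. It therefore lies in the band, so $G_\calX+G_\calY=-\Phi\ge-4\kappa$. Both gains are then at least $-4\kappa$.
\end{proof}

If the rule ignores tags, the miner can simply take the winners' places.

\begin{theorem}\label{thm:oblivious}
For every generic $\calD$, there is $c>0$ with the following property. Consider a $(\kappa,\Lambda)$-regular pool that starts at the market price, with $\varphi\le c$, and let $n\ge1/c$. Under every tag-oblivious rule, a miner can obtain $U\ge can$ with one evaluation, with probability at least $1-2e^{-cn}$.
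\end{theorem}
\begin{proof}
Let $k=\lfloor pn/2\rfloor$. By the Chernoff bound, with probability at least $1-2e^{-pn/8}$ there are $k$ users in each class. The miner forms a $k$-block from them and evaluates the rule. On the side given by Lemma~\ref{lem:unfair}(b), the positive gains sum to
\[
\tfrac12\Big(\sum|g|+\sum g\Big)\ge b\kappa\eta k/10-2\kappa.
\]
The miner replaces each transaction with positive gain on that side by one of its own, of the same side and size. The order stays valid, and the fees are at most $\varphi\kappa k$. Taking $c$ small enough finishes the proof.
\end{proof}

\subsection{Searching for a Profitable Block}\label{sec:grind}
If the rule reads tags, a replacement may change the whole order. The miner instead tries many nearly disjoint blocks, in which ownership is decided by coins that the rule cannot see. We need the following consequence of standard inequalities.

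\begin{lemma}\label{lem:rad}
Let $t^1,\dots,t^J\in\mathbb R^d$ with $J\ge2$, and let $s>0$. Suppose that for all $j\ne j'$ there are at least $s$ coordinates $i$ with $|t^j_i|\ge1$ and $t^{j'}_i=0$. Let $\varepsilon$ be uniform in $\{-1,1\}^d$. Then, for an absolute constant $c_0>0$,
\[
\Pr\Big[\max_j\langle\varepsilon,t^j\rangle\ge c_0\min\{s,\sqrt{s\ln J}\}\Big]\ge1/16.
\]
\end{lemma}
\begin{proof}
Let $Z=\max_j|\langle\varepsilon,t^j\rangle|$. We use three published results.
\begin{itemize}
\item The contraction principle \cite[Theorem 4.12]{lt}: if $\psi$ is $1$-Lipschitz and $\psi(0)=0$, then $\E\max_j|\sum_i\varepsilon_i\psi(t^j_i)|\le2\E Z$.
\item Sudakov minoration for Bernoulli processes~\cite{talagrand}: if $J$ vectors $z^j$ have entries in $[-1,1]$ and pairwise Euclidean distances at least $\sqrt s$, then $\E\max_j\langle\varepsilon,z^j\rangle\ge c'\min\{s,\sqrt{s\ln J}\}$ for an absolute constant $c'>0$.
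\item The Khinchin--Kahane inequality~\cite{lo}: for vectors $z_i$ in any normed space, $\E\|\sum_i\varepsilon_iz_i\|^2\le2(\E\|\sum_i\varepsilon_iz_i\|)^2$.
\end{itemize}
Apply the first with $\psi(t)=\min\{|t|,1\}$, and the second to the vectors $(\psi(t^j_i))_i$. This gives $\E Z\ge(c'/2)\min\{s,\sqrt{s\ln J}\}$. The third, in $\ell_\infty^J$, gives $\E Z^2\le2(\E Z)^2$. By the Paley--Zygmund inequality, $\Pr[Z\ge\E Z/2]\ge1/8$. Since $\varepsilon$ and $-\varepsilon$ have the same law, removing the absolute value in $Z$ at most halves this probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the rule, including its hash function. Let
\[
\alpha=\eta/10,\qquad m=\lceil2e/\alpha\rceil,\qquad\nu=\lceil64\ln(2/\delta)\rceil.
\]
The miner plays $\nu$ rounds and publishes the most profitable block that it finds. It uses an integer $k\le pn/(2m\nu)$, chosen below, and $J=\min\{\lfloor T/\nu\rfloor,\lfloor2^{\alpha k/2}\rfloor\}$. A round proceeds as follows.
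\begin{enumerate}
\item Prepare an empty $k\times m$ array for each class. Draw a uniformly random side $\sigma$, and an independent uniform sign $\varepsilon_i$ for each cell $i$.
\item If cell $i$ is in the array of side $\sigma$ and $\varepsilon_i=1$, fill it with a new transaction of the miner, drawn from $\calD$ conditioned on that class and given a random tag. Fill every other cell with the next unused user's transaction of its class.
\item Draw $J$ independent uniform words $z^1,\dots,z^J\in[m]^k$. For each $j$, form a $k$-block $B_j$ as follows. From each array take the cells $(1,z^j_1),(2,z^j_2),\dots$ until their volume reaches $\eta k/2$. Evaluate the rule on $B_j$.
\end{enumerate}
The miner needs at most $\nu km\le pn/2$ users of each class. They exist except with probability $2e^{-pn/8}$, which is at most $\delta/2$ for large $n$. We may therefore analyze the strategy on an infinite independent sequence of users, at a cost of $\delta/2$ in probability. The rounds are then independent.

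Within a round, the contents of the arrays have the same law for every value of $(\sigma,\varepsilon)$. So $(\sigma,\varepsilon)$ is independent of the arrays and the words. The arrays and the words determine all the blocks, their orders, and their gains.

Two words agree in at least $s=\lceil\alpha k\rceil$ positions with probability at most $(ek/(sm))^s\le2^{-\alpha k}$. Hence, with probability at least $1/2$, every two words agree in fewer than $\alpha k$ positions. Condition on arrays and words with this property.

By Lemma~\ref{lem:unfair}(b), some side has total gain at least $-4\kappa$ in at least $J/2$ of the blocks. With probability at least $1/2$, $\sigma$ is such a side. Condition on this too, and keep only those blocks. For a cell $i$ of side $\sigma$, let $g^j_i$ be its gain in $B_j$, with $g^j_i=0$ if the cell is not in $B_j$. The miner's total gain in $B_j$ is
\[
\sum_i\frac{1+\varepsilon_i}{2}\,g^j_i\ge-2\kappa+\frac12\langle\varepsilon,g^j\rangle.
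\]
By Lemma~\ref{lem:unfair}(a), at least $2\alpha k$ cells have $|g^j_i|\ge b\kappa$. Fewer than $\alpha k$ of them lie in any other given block. The signs are still uniform, so Lemma~\ref{lem:rad} applies to the vectors $g^j/(b\kappa)$ with $s=\alpha k$.

Once $k$ and $T$ exceed constants that depend on $\calD$ and $\delta$, we have $J/2\ge\max\{2,\min\{T^{1/2},2^{\alpha k/4}\}\}$. The miner's fees in any block are at most $\varphi\kappa k$. So there is $c_1=c_1(\calD)>0$ such that, with probability at least $1/64$, the round finds a block with
\[
U\ge\kappa\,(c_1P-2-\varphi k),\qquad\text{where}\quad P=\min\{k,\sqrt{k\ln T}\}.
\]
Some round succeeds, except with probability $(1-1/64)^\nu\le\delta/2$.

It remains to choose
\[
k=\Big\lfloor\min\Big\{\frac{pn}{2m\nu},\ \frac{c_1^2\ln T}{4\varphi^2}\Big\}\Big\rfloor.
\]
If $c$ is small enough, then $k$ and $T$ are as large as required, $c_1P\ge8$, and $\varphi\le c_1/2$. The last inequality gives $\varphi k\le c_1k/2$, and the choice of $k$ gives $\varphi k\le c_1\sqrt{k\ln T}/2$. Hence $\varphi k\le c_1P/2$ and $U\ge\kappa c_1P/4$. Finally, since $\varphi\le1$, the quantity $P$ is at least a constant multiple of $\min\{n,\sqrt{n\ln T},(\ln T)/\varphi\}$.
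\end{proof}

\subsection{Refinements of the Greedy Sequencing Rule}
A \emph{refinement} of $\GSR$ is a rule all of whose valid orders are valid for $\GSR$. Let $M$ be the sum over users of the loss $-g$ that each would have if alone in the block. When $f=0$, $M$ is exactly the miner's optimal profit under $\GSR$ \cite[Theorem 1]{li}. Tags and hashing do not help a refinement.

\begin{theorem}\label{thm:refine}
Let $f=0$, let the pool start at the market price, and let $\zeta>0$. For every set of users' transactions, the miner can form a block that gives $U\ge M/2-\zeta$ in every order valid for $\GSR$, and hence under every refinement.
\end{theorem}
\begin{proof}
By symmetry, assume that the users of side $\calX$ contribute at least $M/2$ to $M$. Let $o_i>0$ be the amount that user $i$ of this side would receive alone. The miner includes exactly these users. It adds transactions of side $\calY$ with total size $\sum_io_i$, each of size at most $\epsilon$, where $(n+1)\epsilon<\min_io_i$.

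While some user remains, the miner's transactions start only at $y\le y_0$, so $y\le y_0+\epsilon$. We show by induction that every user starts at $y\in[y_0,y_0+\epsilon]$. A user $i$ who starts there receives an amount in $[o_i,o_i+\epsilon]$. Suppose that the miner's transactions were exhausted before user $i$. Then $y\ge y_0+o_i-n\epsilon>y_0+\epsilon$, which is impossible. So both sides remain when $i$ is executed, and $\GSR$ forces $y\ge y_0$.

The users therefore lose at least $M/2-n\epsilon$, and the final reserve $y$ lies in $[y_0-n\epsilon,y_0]$. The miner's profit is the users' loss minus the final value of $\Phi$, and this value tends to $0$ with $\epsilon$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}
\noindent\textbf{Consecutive Blocks.}
Like~\cite{fp,li}, we bound what a miner earns within its own block. If that block is unbalanced, its tail moves the price, and a later miner can collect the final value of $\Phi$. No sequencing rule can prevent this, since a block with one transaction has only one order. Our theorems limit the reward for manipulating a block, and do not remove the price impact of net demand. What is the optimal guarantee against a miner who controls several consecutive blocks?

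\vspace{1.5mm}
\noindent\textbf{Limit Orders.}
A transaction with a limit price fails when it is placed badly, so it behaves like an option. Our analysis covers only market orders. It is open whether \eqref{eq:main} can be achieved with limit prices.

\vspace{1.5mm}
\noindent\textbf{More Tokens.}
Lemma~\ref{lem:conc} needs only a bounded cumulative gain for each queue and a smooth dependence of gains on size. The use of two tokens lies in Lemma~\ref{lem:ledger} and in the one-sided tail. Finding substitutes for these would extend the rule to larger pools and to routes through several pools.

\vspace{1.5mm}
\noindent\textbf{Constants and the Size Cap.}
Our constants are far too large to give useful guarantees at present block sizes, and we do not know the true ones. It would also be valuable to choose $\Lambda$ from the block itself in a way that the miner cannot exploit.

\begin{thebibliography}{99}
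\bibitem{li} Y. Li, M. Zhang, J. Li, E. Chen, X. Chen, and X. Deng. MEV makes everyone happy under greedy sequencing rule. arXiv:2309.12640, 2023.
\bibitem{fp} M. V. X. Ferreira and D. C. Parkes. Credible decentralized exchange design via verifiable sequencing rules. In \emph{STOC}, 2023.
\bibitem{daian} P. Daian \textit{et al.} Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability. In \emph{IEEE S\&P}, 2020.
\bibitem{zhou} L. Zhou, K. Qin, C. F. Torres, D. V. Le, and A. Gervais. High-frequency trading on decentralized on-chain exchanges. In \emph{IEEE S\&P}, 2021.
\bibitem{clvr} R. McLaughlin, N. Chemaya, D. Liu, and D. Malkhi. CLVR ordering of transactions on AMMs. arXiv:2408.02634, 2024.
\bibitem{angeris} G. Angeris, T. Chitra, T. Diamandis, and K. Kulkarni. The specter (and spectra) of miner extractable value. arXiv:2310.07865, 2023.
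\bibitem{kelkar} M. Kelkar, F. Zhang, S. Goldfeder, and A. Juels. Order-fairness for Byzantine consensus. In \emph{CRYPTO}, 2020.
\bibitem{piet} J. Piet, J. Fairoze, and N. Weaver. Extracting Godl [sic] from the salt mines: Ethereum miners extracting value. arXiv:2203.15930, 2022.
\bibitem{wang} J. S. Wang. MEV-ACE: Identity-authenticated fair ordering for proposer-controlled MEV mitigation. arXiv:2604.07568, 2026.
\bibitem{alpos} O. Alpos, I. Amores-Sesar, C. Cachin, and M. Yeo. Eating sandwiches: Modular and lightweight elimination of transaction reordering attacks. In \emph{OPODIS}, 2023.
\bibitem{avarikioti} Z. Avarikioti, D. Karakostas, K. Kreder, and S. Shastry. Slow and steady: Preventing MEV with verifiable delays. arXiv:2608.13271, 2026.
\bibitem{chan} T-H. H. Chan, K. Wu, and E. Shi. Mechanism design for automated market makers. In \emph{AFT}, 2025.
\bibitem{trilemma} Y. Li, E. Shi, and M. Zhang. A trilemma in AMM mechanism design. arXiv:2605.27602, 2026.
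\bibitem{otter} E. Shi, M. Zhang, H. Chung, and Y. Li. Otter: A provably MEV-resilient automated market maker via surplus redistribution. arXiv:2609.03474, 2026.
\bibitem{fs} A. Fiat and A. Shamir. How to prove yourself: Practical solutions to identification and signature problems. In \emph{CRYPTO}, 1986.
\bibitem{br} M. Bellare and P. Rogaway. Random oracles are practical: A paradigm for designing efficient protocols. In \emph{ACM CCS}, 1993.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}, Chapter 5. Springer, 2014.
\bibitem{lo} R. Lata{\l}a and K. Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Mathematica}, 109:101--104, 1994.
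\end{thebibliography}

\end{document}
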